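# On Stable Universal Singularities of Robust Invariant Sets and Reachable Sets in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal robust positively invariant set (MRPI) of smooth disturbance-affine systems for which it is determined in finite time. Near a nondegenerate point of ultimate tangentiality of high order, the set is modelled on a convex cone of iterated integrals, and we show that this cone encodes arbitrary computations. Such points survive perturbation. Consequently, with one scalar disturbance and in every dimension $n\ge63$, there is an open set of systems whose MRPI defines the integers, and so is not subanalytic in any smooth coordinates. In much larger dimensions, which we do not estimate, there is an open set in which every MRPI encodes all compact subsets of a given cube. For every rational polynomial system in that set, safety of semialgebraic initial sets is undecidable and approximate membership is PSPACE-hard. For short-time reachable sets in high dimension, the failure of subanalyticity holds for generic dynamics, and the hardness results hold for generic rational polynomial dynamics.

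*Keywords:* invariant sets, barriers, reachable sets, generic singularities, undecidability

## 1. Introduction

The *maximal robust positively invariant set* (MRPI) of a constrained system consists of the states from which no disturbance can cause a constraint violation. For discrete-time linear systems with polytopic data, it is a polytope whenever a finite horizon determines it [3]. Esterhuizen, Aschenbruck and Streif [1], building on the theory of barriers [2], sought an exact description for continuous-time nonlinear systems under the same hypothesis. They showed that the *invariance barrier*, the part of the set's boundary that lies strictly within the constraints, consists of extremals that end at points of *ultimate tangentiality*. The set is constructed by integrating these backwards and discarding some pieces.

This raises the question whether the construction gives a finite description, at least for generic systems. In the plane, the generic singularities of attainability boundaries form a short list [4,5]. Particular analytic systems can have non-subanalytic reachable sets [6]. In high dimension, chattering and chaotic extremals occur stably [7,8], and generic sub-Riemannian balls are not subanalytic [9]. Undecidability and PSPACE-hardness are known for specially constructed differential equations [10–12], whereas time-bounded reachability of linear systems with zonotopic inputs is conditionally decidable [13]. These results leave open whether arbitrary computations can occur in the safe sets of systems that were not designed to perform them.

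In this paper we show that they can, for smooth disturbance-affine systems of high dimension. We identify the local model of a finitely determined MRPI at a nondegenerate tangency of order $k$, and prove that it persists under perturbation.

* For $k\ge6$, which is possible from dimension 63, the integers can be defined from the MRPI by Boolean operations, projections and polynomial inequalities. Thus no smooth change of coordinates gives the set a subanalytic normal form.
* For large $k$, one polynomial family of curves reads off from the MRPI every compact subset of a given cube. If the data are rational polynomials, exact safety verification is undecidable, and approximate membership is PSPACE-hard in the number of bits.
* The dynamics need not be special. In high dimension, a generic system satisfying our finite-horizon assumption acquires such a tangency from a suitable, arbitrarily small ellipsoidal obstacle. The short-time reachable sets of generic dynamics define the integers with no choice of constraints at all, and for rational polynomial data they obey the same hardness results.

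Passing from a generic system to a free nilpotent model is the idea used in [9]. Our result on the model cone is an analogue, for iterated integrals, of the undecidability of linear inequalities between graph densities [14], with a different proof.

The paper is organised as follows. Section 2 introduces the system, and Section 3 studies the model cone. Section 4 relates the cone to ultimate tangentiality, and Section 5 treats generic dynamics. The main results, Theorems 1 and 2, are in Section 6. Section 7 gives examples and Section 8 concludes.

## 2. Constrained System Formulation

Consider the system

$$\dot x=f(x,d)\triangleq f_0(x)+\sum_{i=1}^m d_if_i(x),\qquad g_i(x)\le0,\quad i=1,\dots,p,\tag{1}$$

with state $x\in\mathbb R^n$. We fix a closed ball $X$ and put $G\triangleq\{x\in X:g_i(x)\le0\ \forall i\}$ and $G_-\triangleq\{x\in X:g_i(x)<0\ \forall i\}$. Our assumptions are:

**(A1)** The disturbances $d\in\mathcal D$ are the measurable functions with values in a compact convex set $D\subset\mathbb R^m$ whose projection on the first axis is $[-1,1]$.

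**(A2)** The $f_i$ and $g_i$ are $C^\infty$.

**(A3)** There is a $T>0$ such that every trajectory starting in $G$ lies in $\mathsf{int}(X)$ on $[0,2T]$ and in $G_-$ on $[T,2T]$.

Any compact convex $D$ with more than one point satisfies (A1) after an affine change of $d$. We abbreviate $u\triangleq d_1$.

The MRPI $\mathcal M$ is the set of states whose trajectories remain in $G$ for all $t\ge0$ and all $d\in\mathcal D$ [1, Prop. 1]. Restricting to $t\le T$ gives $\mathcal M_T$. The invariance barrier is $\partial\mathcal M\cap G_-$.

Perturbations of a system are perturbations of the $f_i$ and $g_i$, measured on $X$, with $D$ fixed. We often use the standard fact that the trajectories from a compact set over a compact time interval, if uniformly bounded, form a compact set in the uniform norm [2, Lem. A.2]. We write $\mathbb N=\{0,1,\dots\}$.

**Proposition 1.** *Under (A1)–(A3), $\mathcal M=\mathcal M_T$. The states reached from $G$ at times $t\ge T$ form a compact set $\Omega\subset G_-$. Assumption (A3) persists under $C^1$-small perturbations.*

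*Proof.* A trajectory from $G$ is in $G$ again at time $T$. By induction it lies in $G_-$ for all $t\ge T$, so $\mathcal M=\mathcal M_T$. Its state at a time $t\ge2T$ is reached in time $T$ from a point of $G$. Hence $\Omega$ is the set reached during $[T,2T]$, which is compact.

By compactness, the inclusions in (A3) hold with a uniform margin. The perturbed constraint set lies in a small neighbourhood of $G$, so Gronwall's inequality gives persistence. ∎

In particular, (A3) implies the finite determination assumption (A6) of [1].

A set $Z\subset\mathbb R^n$ *defines the integers* if $\mathbb N$ is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,Z)$. Such a set is not definable in any o-minimal expansion of the real field. If it is bounded, it is therefore not subanalytic [17].

## 3. Some Properties of the Model Cone

Put $d_0\equiv1$. For a word $w=i_1\cdots i_r$ in the letters $0,\dots,m$, of length $|w|=r$, let

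$$S_w(t,d)\triangleq\int_{0<t_1<\dots<t_r<t}d_{i_1}(t_1)\cdots d_{i_r}(t_r)\,dt_1\cdots dt_r,\qquad S_\emptyset\triangleq1.$$

An *integral polynomial* is a finite sum $P(t,d)=\sum_wP_wS_w(t,d)$. Its degree is the largest length that occurs.

The product $S_vS_w$ is the sum of $S_{w'}$ over all shuffles $w'$ of $v$ and $w$ [16]. Thus integral polynomials are closed under products, which add degrees. They are also closed under $P\mapsto\int_0^td_iP$, which raises the degree by one. Both operations preserve rational coefficients. Below, $\int$ without limits means $\int_0^t$.

There are $N_k\triangleq\sum_{r<k}(m+1)^r$ words of length less than $k$. We regard each $P\in\mathbb R^{N_k}$ as an integral polynomial.

**Definition 1.** The *model cone* of order $k$ is the closed convex cone

$$\mathcal C_k\triangleq\{P\in\mathbb R^{N_k}:P(t,d)\le0\ \ \forall t\ge0,\ \forall d\in\mathcal D\}.$$

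For $0<\varepsilon\le1$ put $P^\varepsilon_w\triangleq\varepsilon^{2(k-|w|)-1}P_w$ and $d^\varepsilon(s)\triangleq d(s/\varepsilon^2)$. Then

$$|P^\varepsilon|\le\varepsilon|P|,\qquad P^\varepsilon(\varepsilon^2t,d^\varepsilon)=\varepsilon^{2k-1}P(t,d).\tag{2}$$

In particular, this scaling preserves $\mathcal C_k$. We set $P^0\triangleq0$.

### 3.1 Encoding the integers

**Proposition 2.** *Under (A1) there are integral polynomials $P_\sigma$ of degree at most five, depending polynomially on $\sigma\in\mathbb R$, such that $\sup P_\sigma=0$ if $\sigma\in\mathbb N$ and $\sup P_\sigma<0$ otherwise.*

*Proof.* Let $\xi=1+\int u$, $I=\int(1-u)\xi$ and $J=\int(1+u)\xi$, so that $J-I=\xi^2-1$. Put

$$P_\sigma=-(t-4\sigma)^2-(\xi-1)^2-\int\big[(1+u)I^2+(1-u)J^2\big].$$

This has degree five and is nonpositive. Its supremum is attained, by compactness and the presence of the first term.

Suppose that $P_\sigma(t,d)=0$. The integrand vanishes almost everywhere, so $IJ=0$ on $[0,t]$. Moreover, $u=-1$ a.e. where $I\ne0$, and $u=1$ a.e. where $J\ne0$.

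At a common zero of $I$ and $J$ we have $\xi=\pm1$, so $\frac{d}{dt}(I+J)=2\xi\ne0$. There are thus finitely many common zeros. They include $0$ and $t$, because $\xi=1$ at both times.

Between consecutive common zeros, the same one of $I,J$ is nonzero throughout. Hence $u$ is constantly $1$ or $-1$ there, and $\xi$ passes from one of $\pm1$ to the other in time 2. The number of these passages is even, so $4\sigma=t\in4\mathbb N$.

Conversely, for $\sigma\in\mathbb N$, alternating $u=-1$ and $u=1$ on intervals of length 2 gives $P_\sigma(4\sigma,d)=0$. ∎

### 3.2 Encoding computations

The next proposition says that an integral polynomial can force the disturbance to carry out a prescribed computation.

**Proposition 3.** *Assume (A1), and let $E\subset\mathbb N^j$ be recursively enumerable. There are integral polynomials $W\ge0$ and $Y=(Y_1,\dots,Y_j)$, with rational coefficients and involving only the letters $0$ and $1$, such that:*

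*(a) if $W(t,d)\le1$, then $|Y(t,d)-a|_\infty\le1/4$ for some $a\in E$;*

*(b) for each $a\in E$ there is a pair $(t,d)$ with $W=0$ and $Y=a$.*

*If $E$ is decidable in linear space from binary input, one can take $t\le(2+|a|)^C$ in (b), for a constant $C$.*

*Proof.* Take $Q_1,\dots,Q_\nu$, $h$ and $A$ from Lemma A.1 of the appendix, and let $\mathbf e_i$ be the unit vectors of $\mathbb R^\nu$. Let $\ell_i$ be the Lagrange polynomials with $\ell_i(r^2)=\delta_{ir}$ for $1\le i,r\le\nu$. Define

$$\xi=\int u,\qquad I=\int(1-u)\xi,\qquad J=I+\xi^2=\int(1+u)\xi,$$

$$\mu_i=\frac3{4i^3}\int I\,\ell_i(J),\qquad \varphi_i(\xi)=\frac3{4i^3}\int_\xi^i(i^2-s^2)\,ds,$$

$$R_i=(J-i^2)^2+Q_i\big(\mu-\varphi_i(\xi)\mathbf e_i\big)^2,\qquad F=I\prod_{i=1}^\nu R_i .$$

Note that $\varphi_i(i)=0$ and $\varphi_i(-i)=1$. With an integer $\kappa$ to be chosen, put $Y=A\mu$ and

$$W=4h(\mu)^2+(2+t)^\kappa\Big(I^2+\int\big[(1+u)I^2+F^2\big]\Big).$$

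*Proof of (b).* Starting from $\xi=I=0$, apply $u=1$, $-1$, $1$ for durations $i$, $2i$, $i$. On the first and last arcs $I=0$. On the middle arc $J=i^2$ and $I=i^2-\xi^2$, and $\mu-\varphi_i(\xi)\mathbf e_i$ is constant.

This loop returns to $\xi=I=0$ and adds $\mathbf e_i$ to $\mu$. If $Q_i(\mu)=0$ at its start, the integrand in $W$ vanishes along it. Concatenating loops therefore realises every permitted sequence of steps in Lemma A.1, in time at most $4\nu$ per step. This gives (b) and the time bound.

*Proof of (a).* Suppose that $W(t,d)\le1$. Put $B=2+t$ and $\omega=B^{-\gamma}$, where $\gamma$ will be large. The constants $C_i$ below, and those in $O(\cdot)$, do not depend on $t,d,\gamma$ or $\kappa$.

On $[0,t]$ the quantities $\xi,I,J,\mu,\dot F$ are bounded by $B^{C_1}$. Since $F(0)=0$, we have $|F|^3\le3B^{C_1}\int F^2\le3B^{C_1-\kappa}$. Given $\gamma$, we can thus choose $\kappa$, independently of $(t,d)$, so that

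$$\sup_{[0,t]}|F|\le\omega^{2\nu+1},\qquad |I(t)|\le\omega,\qquad\int(1+u)I^2\le\omega^3.\tag{3}$$

Call a component $(s_0,s_1)$ of $\{s\in[0,t]:|I(s)|>\omega\}$ an *excursion*. At both of its ends $|I|=\omega$. By (3), at each time in $[s_0,s_1]$ some $R_i$ is at most $\omega^2$. This forces $|J-i^2|\le\omega$, so by continuity the index $i$ is constant on the excursion. We call it the *type*.

From $\xi^2=J-I$ we get $|\xi|=i+O(\omega)$ at both ends. The last bound in (3) gives $\int_{s_0}^{s_1}(1+u)\le\omega$, whence

$$\xi(s)=\xi(s_0)-(s-s_0)+O(\omega),\qquad s_0\le s\le s_1.$$

For small $\omega$ this leaves two cases.

* The values $\xi(s_0)$ and $\xi(s_1)$ have the same sign. Then $s_1-s_0=O(\omega)$, and $I=J-\xi^2=O(\omega)$ throughout.
* We have $\xi(s_0)=i+O(\omega)$ and $s_1-s_0=2i+O(\omega)$. Then $I(s)=i^2-(i-s+s_0)^2+O(\omega)$, and $\mu$ increases by $\mathbf e_i+O(\omega)$. We call such an excursion *long*.

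There are at most $t$ long excursions, and $I=O(\omega)$ outside them. Let $\hat\mu(s)\in\mathbb N^\nu$ count, by type, the long excursions completed by time $s$. At every time outside the long excursions,

$$|\mu(s)-\hat\mu(s)|\le B^{C_2}\omega.\tag{4}$$

At the start of a long excursion of type $i$ we have $R_i\le\omega^2$ and $\varphi_i(\xi)=O(\omega)$. With (4), this gives $|Q_i(\hat\mu)|\le B^{C_3}\omega$. For large $\gamma$ the bound is less than one, so the integer $Q_i(\hat\mu)$ is zero. By induction, $\hat\mu(t)$ is attainable in the sense of Lemma A.1.

Finally, for large $\gamma$, (4) gives $|h(\mu)-h(\hat\mu)|\le1/4$ and $|A\mu-A\hat\mu|_\infty\le1/4$ at time $t$. Since $|h(\mu)|\le1/2$, the integer $h(\hat\mu)$ is zero. Hence $A\hat\mu\in E$. ∎

**Proposition 4.** *Assume (A1). For every $j\ge1$ there are an integer $k_j$ and integral polynomials $P_{\theta,\alpha}$ of degree less than $k_j$, depending polynomially on $(\theta,\alpha)\in\mathbb R^j\times\mathbb R$, with the following property. For every compact $K\subset[0,1]^j$ there is an $\alpha\in[0,1]$ such that*

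$$K=\{\theta\in[0,1]^j:P_{\theta,\alpha}\in\mathcal C_k\}\qquad\text{for all }k\ge k_j.$$

*Proof.* Enumerate the open rational boxes $B_1,B_2,\dots$ of $\mathbb R^j$ effectively, and put $r=j+1$. Let $K^*\subset[0,1]^r$ consist of the points $\zeta=(\theta,\alpha)$ such that $\alpha=\sum\alpha_i3^{-i}$ with $\alpha_i\in\{0,2\}$, and $\theta\notin B_i$ whenever $\alpha_i=2$. Every compact $K\subset[0,1]^j$ is a section of $K^*$ at some $\alpha$. The complement of $K^*$ is a recursively enumerable union of open rational boxes.

Let $E$ consist of the $(a_0,a')\in\mathbb N\times\mathbb N^r$ such that $a_0\ge1$ and the closed cube with centre $a'/a_0$ and half-width $(r+1)/a_0$ misses $K^*$. By compactness of the cubes, $E$ is recursively enumerable. With $W$ and $Y=(Y_0,Y')$ from Proposition 3, put

$$P_\zeta=1-W-|Y_0\zeta-Y'|^2/r.$$

Let $\zeta\in[0,1]^r$. If $P_\zeta(t,d)>0$, Proposition 3(a) provides $a\in E$ with $|a_0\zeta-a'|_\infty\le\sqrt r+1/2\le r+1$. Hence $\zeta\notin K^*$.

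Conversely, if $\zeta\notin K^*$, take $a_0$ large and let $a'$ be an integer vector nearest to $a_0\zeta$. Then $a\in E$, and Proposition 3(b) gives a pair $(t,d)$ with $P_\zeta\ge3/4$. ∎

## 4. Ultimate Tangentiality of Higher Order

For $w=i_1\cdots i_r$ let $L_w\triangleq L_{f_{i_1}}\cdots L_{f_{i_r}}$, and for $v\in D$ let $L^v\triangleq L_{f(\cdot,v)}$. Applying the fundamental theorem of calculus $k$ times along a trajectory from $x_0$ gives the Chen–Fliess expansion [15] of a smooth function $g$:

$$g(x(t))=\sum_{|w|<k}L_wg(x_0)\,S_w(t,d)+\int_{0<t_1<\dots<t_k<t}\big(L^{d(t_1)}\cdots L^{d(t_k)}g\big)(x(t_1))\,dt_1\cdots dt_k.\tag{5}$$

**Definition 2.** Let $k\ge2$, and let $z\in G$ have exactly one active constraint, $g$. We call $z$ a *tangency point of order $k$* if:

**(T1)** $L_wg(z)=0$ for $|w|<k$, and $L^{v_1}\cdots L^{v_k}g(z)<0$ for all $v_1,\dots,v_k\in D$;

**(T2)** the differentials at $z$ of the functions $L_wg$, $|w|<k$, are linearly independent;

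**(T3)** every trajectory from $z$ lies in $G_-$ for $t>0$.

Such a point satisfies the ultimate tangentiality condition $\max_{v\in D}L^vg(z)=0$ of [1].

**Definition 3.** A subset $Z$ of a Euclidean space is *modelled on $\mathcal C_k$ at $z$* if there are a neighbourhood $U$ of $z$, a smooth submersion $c:U\to\mathbb R^{N_k}$ with $c(z)=0$, and constants $C>0$ and $0<\tau\le1$, such that for every $x\in U$:

**(M1)** if $c(x)(t,d)\le0$ for all $t\le\tau$ and all $d$, then $x\in Z$;

**(M2)** if $x\in Z$, then $c(x)(t,d)\le Ct^k$ for all $t\le\tau$ and all $d$.

This property is local and is preserved by smooth changes of coordinates.

**Proposition 5.** *Assume (A1)–(A3), and let $z$ be a tangency point of order $k$. Then $\mathcal M$ is modelled on $\mathcal C_k$ at $z$, with $c=(L_wg)_{|w|<k}$. Moreover, every sufficiently $C^k$-close system has a tangency point of order $k$ near $z$.*

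*Proof.* Choose a compact neighbourhood $V\subset\mathsf{int}(X)$ of $z$ on which the other constraints are negative and $-C<L^{v_1}\cdots L^{v_k}g<0$ for all $v_i\in D$. Choose $\tau\le\min(1,T)$ and $U$ so that trajectories from $U$ stay in $\mathsf{int}(V)$ on $[0,\tau]$. By (5), these trajectories satisfy

$$c(x_0)(t,d)-Ct^k\le g(x(t))\le c(x_0)(t,d),\qquad 0\le t\le\tau,\tag{6}$$

and the second inequality is strict for $t>0$.

By (T3) and compactness, we can shrink $U$ so that the trajectories also lie in $G_-$ on $[\tau,T]$. By (T2), we can arrange that $c$ is a submersion on $U$. Since $\mathcal M=\mathcal M_T$, a point of $U$ belongs to $\mathcal M$ exactly when $g(x(t))\le0$ for all $t\le\tau$ and all $d$. Now (6) gives (M1) and (M2).

A $C^k$-small perturbation changes $c$ slightly in $C^1$. The perturbed map therefore has a zero $z'$ near $z$ at which it is a submersion. The strict inequalities on $V$ persist, so (T1) and (T2) hold at $z'$. Condition (T3) holds on $(0,\tau]$ by the strict form of (6), on $[\tau,T]$ by compactness, and afterwards by Proposition 1. ∎

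The entire cone can be recovered from any set that is modelled on it.

**Proposition 6.** *Let $Z$ be modelled on $\mathcal C_k$ at $z$. There is a polynomial map $\Gamma(P,\varepsilon)$, with $\Gamma(P,0)=z$, such that for each $P\in\mathbb R^{N_k}$ and all sufficiently small $\varepsilon>0$,*

$$\Gamma(P,\varepsilon)\in Z\iff P\in\mathcal C_k.$$

*Proof.* Take a smooth local right inverse of $c$ that sends $0$ to $z$, and let $\psi$ be its Taylor polynomial of degree $2k$. Then $c(\psi(P))=P+O(|P|^{2k+1})$. Put $\Gamma(P,\varepsilon)=\psi(P^\varepsilon-\varepsilon^{2k})$, where $\varepsilon^{2k}$ is subtracted from the constant term. For fixed $P$,

$$c(\Gamma(P,\varepsilon))=P^\varepsilon-\varepsilon^{2k}+O(\varepsilon^{2k+1}).$$

If $P\in\mathcal C_k$, this integral polynomial is negative for $t\le\tau$ once $\varepsilon$ is small, and (M1) applies.

Otherwise $P(t,d)>0$ for some $(t,d)$. By (2), the value at $(\varepsilon^2t,d^\varepsilon)$ is $\varepsilon^{2k-1}P(t,d)+O(\varepsilon^{2k})$. For small $\varepsilon$ this exceeds $C(\varepsilon^2t)^k$, and $\varepsilon^2t\le\tau$. Hence $\Gamma(P,\varepsilon)\notin Z$ by (M2). ∎

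## 5. Generic Dynamics

**Definition 4.** The dynamics are *free of order $k$ at $z$* if the vectors $(L_w\,\mathrm{id})(z)$, $1\le|w|\le k$, are linearly independent.

This is a generic condition when $n\ge N_{k+1}-1$. Its failure is an algebraic condition on the jets of the $f_i$ at $z$, so it suffices to give one example. The system $\dot x_{wi}=d_ix_w$, $|w|<k$, with $x_\emptyset=1$, is one: at the origin the vectors in question are distinct unit vectors. Its vector fields are affine and can be translated to any $z$.

For a fixed $z$, freeness therefore holds on an open dense set of smooth dynamics. Among polynomial dynamics with any given degree bound of at least one, it holds outside a proper algebraic subset.

If the dynamics are free, we can choose affine coordinates $\big((x_w)_{1\le|w|\le k},y\big)$ centred at $z$ such that

$$L_{w'}x_w(z)=\delta_{ww'},\qquad L_{w'}y(z)=0,\qquad |w'|\le k.\tag{7}$$

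We write $0^k$ for the word of $k$ zeros. Let $\mathcal R_\tau(z)$ be the set of states reachable from $z$ within time $\tau$. Let $\mathcal H_\tau\subset\mathbb R^{n+1}$ be the set of affine functions that are nonpositive on $\mathcal R_\tau(z)$. These are the half-space constraints under which $z$ is safe over the horizon $\tau$.

**Proposition 7.** *Assume (A1) and (A2), and let the dynamics be free of order $k$ at $z$. For all small $\tau>0$, the set $\mathcal H_\tau$ is modelled on $\mathcal C_k$ at the affine function $-x_{0^k}$, with the linear map $c(g)=(L_wg(z))_{|w|<k}$.*

*Proof.* By (7), $c$ is onto and vanishes at $-x_{0^k}$, and $L^{v_1}\cdots L^{v_k}(-x_{0^k})(z)=-1$. For affine $g$ near $-x_{0^k}$, the functions $L^{v_1}\cdots L^{v_k}g$ thus take values in $(-2,0)$ on a fixed neighbourhood of $z$. Trajectories from $z$ remain there on $[0,\tau]$ if $\tau$ is small. Then (5) gives $c(g)(t,d)-2t^k\le g(x(t))\le c(g)(t,d)$, which implies (M1) and (M2). ∎

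Under (A3), call $z$ *transient* if $z\notin\Omega$ and all trajectories from $z$ stay in $G_-$. The points with the second property form a bounded open set containing the compact set $\Omega$. Transient points therefore exist whenever $G\neq\emptyset$. By compactness, they remain transient under small perturbations.

**Proposition 8.** *Assume (A1)–(A3), $k\ge2$ and $n\ge2N_{k+1}$. Let the dynamics be free of order $k$ at a transient point $z$. Then there is a quadratic $g$ such that $\{g>0\}$ is an arbitrarily small ellipsoid, adding the constraint $g\le0$ preserves (A3), and $z$ becomes a tangency point of order $k$.*

*Proof.* Use the coordinates (7). If $2|w|\le k$, let $x_w^{(2)}$ be the sum of $x_{w'}$ over all shuffles $w'$ of $w$ with itself. Otherwise let $x_w^{(2)}=0$. Put

$$q=-x_{0^k}-\sum_{1\le|w|\le k}\big(x_w^2-x_w^{(2)}\big)-|y|^2,\qquad g_\rho=\rho^k\,q\big((\rho^{-|w|}x_w)_w,\ \rho^{-1}y\big).$$

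The set $\{g_\rho\ge0\}$ is an ellipsoid that shrinks to $z$ as $\rho\to0$.

*Condition (T1).* By Leibniz's rule and (7), every $L_{w'}$ with $|w'|\le k$ annihilates $x_w^2-x_w^{(2)}$ and $|y|^2$ at $z$. Hence $L_{w'}g_\rho(z)$ is $-1$ for $w'=0^k$ and is zero for all other such words.

*Conditions (T3) and (A3).* By (5) and (7), trajectories from $z$ satisfy $x_w(s)=S_w(s,d)+O(s^{k+1})$. In particular, the coordinate $x_{(0)}$ of the one-letter word $0$ satisfies $x_{(0)}(s)\ge s/2$ on some interval $[0,\tau_0]$. Choose $r$ with $\{q\ge0\}\subset\{|x_{(0)}|<r/2\}$. We consider three ranges of time.

* For $s=\rho t$ with $0<t\le r$, the shuffle identity gives $\rho^{-k}g_\rho(x(s))\le-t^k/k!+O(\rho t^{k+1})$. This is negative for small $\rho$.
* For $\rho r\le s\le\tau_0$, we have $x_{(0)}(s)\ge\rho r/2$, so again $g_\rho<0$.
* The states reached at times $s\ge\tau_0$, together with $\Omega$, form a compact set. It does not contain $z$, because a return to $z$ could be repeated and would put $z$ in $\Omega$. For small $\rho$, the closed ellipsoid misses this set.

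This proves (T3). It also proves (A3), since the ellipsoid misses $\Omega$. Fix such a $\rho$.

*Condition (T2).* Label $N_k$ of the $y$-coordinates as $y_w$, $|w|<k$. With $x_\emptyset=1$, put

$$g=g_\rho+\sum_{|w|<k}\Lambda_{|w|}\,y_wx_w .$$

By (7), the values $L_{w'}g(z)$ with $|w'|\le k$ do not depend on $\Lambda$. The differential of $L_{w'}(y_wx_w)$ at $z$ equals $dy_w$ if $w=w'$, and vanishes if $w\neq w'$ and $|w|\ge|w'|$. Thus $dL_{w'}g(z)$ equals $\Lambda_{|w'|}dy_{w'}$ plus terms that involve only the $\Lambda_i$ with $i<|w'|$.

The determinant of $(\partial L_{w'}g/\partial y_w)(z)$ is a polynomial in $\Lambda$. Its coefficient of $\Lambda_{k-1}^{(m+1)^{k-1}}$ is the corresponding determinant for words of length less than $k-1$. By induction the polynomial is nonzero, so (T2) holds for some arbitrarily small $\Lambda$.

For small $\Lambda$, the set $\{g>0\}$ is still a small ellipsoid, and (T3) and (A3) persist as in Propositions 5 and 1. ∎

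## 6. Universality of the Invariance Barrier

We now state the main results. *Approximate membership* in a set $Z$ is the following problem. The input is a rational point $x$ and an integer $b$ in unary, such that the ball of radius $2^{-b}$ about $x$ is either contained in $Z$ or disjoint from it. The task is to decide which.

**Theorem 1.** *There are integers $k_1,k_2,\dots$ and $k_*$, independent of the system, with the following property. Suppose that a system satisfies (A1)–(A3) and has a tangency point of order $k$. Then every sufficiently $C^k$-close system has a finitely determined MRPI $\mathcal M$ and a tangency point $z$ of order $k$, and satisfies the following.*

*(i) If $k\ge6$, then $\mathcal M$ defines the integers. So does its part near $z$ in any smooth local coordinates. In particular, no such coordinates make $\mathcal M$ subanalytic at $z$.*

*(ii) If $k\ge k_j$, there is a polynomial map $\Phi(\theta,\alpha,\varepsilon)$ such that every compact $K\subset[0,1]^j$ has the form*

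$$K=\{\theta\in[0,1]^j:\Phi(\theta,\alpha,\varepsilon)\in\mathcal M\text{ for all small }\varepsilon>0\}$$

*for some $\alpha\in[0,1]$.*

*(iii) Suppose that $k\ge k_*$ and that the $f_i$ and $g_i$ are polynomials with rational coefficients. For this fixed system, it is undecidable whether a given compact semialgebraic set defined over $\mathbb Q$ lies in $\mathcal M$. Approximate membership in $\mathcal M$ is PSPACE-hard.*

*For $D=[-1,1]$, systems satisfying the hypothesis exist in every dimension $n\ge2^k-1$.*

*Proof.* Existence is shown in Section 7.1. By Propositions 1 and 5, it suffices to prove (i)–(iii) for any set $Z$ modelled on $\mathcal C_k$ at $z$, where in (iii) the map $c$ is a rational polynomial.

(i) By Proposition 6, $\mathcal C_k$ is definable from the part of $Z$ in any neighbourhood of $z$. By Proposition 2,

$$\mathbb N=\{\sigma:P_\sigma+\eta\notin\mathcal C_k\ \ \forall\eta>0\}.$$

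The same argument applies after a smooth change of coordinates.

(ii) Take $\Phi(\theta,\alpha,\varepsilon)=\Gamma(P_{\theta,\alpha},\varepsilon)$ and apply Propositions 4 and 6.

(iii) For a recursively enumerable $E\subset\mathbb N$, take $W$ and $Y$ from Proposition 3 and put

$$P_a=\tfrac12-W-4(Y-a)^2,\qquad a\in\mathbb N.$$

If $a\notin E$, then at each $(t,d)$ either $W>1$ or $|Y-a|\ge3/4$. Thus $P_a\le-1/2$ everywhere. If $a\in E$, then $P_a=1/2$ at some $(t_a,d_a)$. We use two fixed sets $E$, and let $k_*$ exceed both resulting degrees.

*Undecidability.* Let $E$ be the halting set. Fix a closed rational box $U_0\subset U$ with $z$ in its interior, and put

$$Z_a=\{x\in U_0:c(x)=P_a^\varepsilon\text{ for some }\varepsilon\in[0,1]\}.$$

This set is compact and semialgebraic, and a description of it is computable from $a$. If $a\notin E$, then $Z_a\subset Z$ by (M1).

Let $a\in E$. Since $c(U_0)$ is a neighbourhood of $0$, for small $\varepsilon$ there is an $x\in Z_a$ with $c(x)=P_a^\varepsilon$. By (2) and (M2), $x\notin Z$ once $\varepsilon$ is small enough. Hence $Z_a\subset Z$ if and only if $a\notin E$.

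*Hardness.* Let $E$ encode the true quantified Boolean formulas. This set is PSPACE-complete and decidable in linear space [20]. Both $t_a$ and $|P_a|$ are then bounded by a fixed power of $2+a$.

Put $\varepsilon=(2+a)^{-C'}$ with $C'$ a large integer, and suppose that $x'\in U$ satisfies $|c(x')-P_a^\varepsilon|\le\varepsilon^{2k}$. For $t\le\tau$, the values of $c(x')$ and $P_a^\varepsilon$ then differ by at most $\varepsilon^{2k-1}/4$. If $a\notin E$, (2) and (M1) give $x'\in Z$. If $a\in E$, then $\varepsilon^2t_a\le\tau$ and

$$c(x')(\varepsilon^2t_a,d_a^\varepsilon)\ge\varepsilon^{2k-1}/4>C(\varepsilon^2t_a)^k,$$

so $x'\notin Z$ by (M2).

It remains to compute a rational $x\in U_0$ with $|c(x)-P_a^\varepsilon|\le\varepsilon^{2k}/2$. Fix a rational matrix $H$ close to a right inverse of the Jacobian of $c$ at $z$, and a rational point $\bar x$ close to $z$. For all small $P$, the map

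$$v\mapsto v-c(\bar x+Hv)+P$$

is a $\frac12$-contraction of one fixed small ball. With $P=P_a^\varepsilon$, a total of $O(\log(1/\varepsilon))$ iterations, each rounded to $O(\log(1/\varepsilon))$ bits, yields such an $x=\bar x+Hv$.

Since $c$ is locally Lipschitz, every $x'$ within $2^{-b}$ of $x$ satisfies the hypothesis above, for a suitable $b=O(\log(2+a))$. The map $a\mapsto(x,b)$ is thus a polynomial-time reduction from the complement of $E$, which is also PSPACE-complete. ∎

**Remark 1.** These phenomena concern the invariance barrier itself. If $P_\emptyset<0$, then $\Gamma(P,\varepsilon)\in G_-$ for small $\varepsilon>0$. This covers $P_\sigma+\eta$ for $\sigma\neq0$ and small $\eta$, so $\mathcal M\cap G_-$ already defines the integers. That set is the union of the barrier and some components of its complement in $G_-$. For analytic constraints and $k\ge6$, the barrier therefore cannot be assembled from finitely many subanalytic pieces.

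**Theorem 2.** *Assume (A1) and (A2), and let $k\ge6$.*

*(a) Let $n\ge N_{k+1}-1$, fix $z$, and let the dynamics satisfy the generic condition of being free of order $k$ at $z$. For every sufficiently small $\tau>0$, the set $\mathcal R_\tau(z)$ defines the integers. If also $k\ge k_*$, $z$ is rational and the $f_i$ are rational polynomials, then:*

* *it is undecidable whether $\mathcal R_\tau(z)$ meets a given semialgebraic set defined over $\mathbb Q$;*
* *it is PSPACE-hard to compute the maximum of a given rational linear function on $\mathcal R_\tau(z)$ to within $2^{-b}$, with $b$ in unary.*

*(b) Let $n\ge2N_{k+1}$. Among the systems satisfying (A3) with $G\ne\emptyset$, a $C^k$-open and dense set has the following property. There are nonempty open sets of arbitrarily small ellipsoidal obstacles, each of which, added as a constraint, yields a system to which Theorem 1 applies with order $k$.*

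*Proof.* (a) By Proposition 7, the proof of Theorem 1 applies to $Z=\mathcal H_\tau$. This set is definable from $\mathcal R_\tau(z)$, which gives the first claim.

The semialgebraic set $\bigcup_{g\in Z_a}\{g>0\}$ meets $\mathcal R_\tau(z)$ exactly when $Z_a\not\subset\mathcal H_\tau$. This gives undecidability.

In an instance $(g,b)$ of approximate membership in $\mathcal H_\tau$, varying the constant term of $g$ shows that $|\max_{\mathcal R_\tau(z)}g|\ge2^{-b}$. Computing the maximum to within $2^{-b-1}$ therefore decides the instance.

(b) Each such system has a transient point, and an arbitrarily small perturbation makes the dynamics free there. Both properties are open. Proposition 8 provides one obstacle, and Propositions 1 and 5 cover all nearby ones. ∎

**Remark 2.** The hardness is in the number of bits $b$. It does not exclude grid methods whose cost is polynomial in $2^b$.

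## 7. Examples

### 7.1 A stable two-mode system in a box

Let $D=[-1,1]$. Index $n=2^k-1$ states by the words $w$ of length less than $k$ in the letters $+$ and $-$. With the convention $x_w=-1$ for $|w|=k$, consider

$$\dot x_w=-x_w+\frac{1+d}2\,x_{+w}+\frac{1-d}2\,x_{-w},$$

subject to $-3\le x_\emptyset\le0$, and $-3\le x_w\le1$ for $w\ne\emptyset$.

In the variables $x_w+1$ the system is linear and triangular with diagonal $-1$. All trajectories from $G$ thus converge exponentially to $(-1,\dots,-1)\in G_-$, uniformly in $d$. Hence (A3) holds for a large ball $X$.

Take $g=x_\emptyset$ and $z=0$. We have $(L^{\pm1}+1)x_w=x_{\pm w}$ for $|w|<k$. Therefore, for $|w|\le k$, the iterated derivative of $g$ with sign pattern $w$ equals $x_w$ plus a linear combination of coordinates with shorter indices. The pairs $(f_0,f_1)$ and $(f(\cdot,1),f(\cdot,-1))$ are related by a constant invertible matrix. So (T1) and (T2) follow by multilinearity, with $L^{v_1}\cdots L^{v_k}g(0)=-1$.

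Every trajectory from $0$ has all its coordinates in $(-1,0)$ for $t>0$, which is (T3). The origin is thus a tangency point of order $k$. Larger dimensions are obtained by adding states $\dot y=-y$ with $-1\le y\le1$.

For $k=6$ we get a 63-dimensional system with a convex MRPI. This MRPI defines the integers, and so does that of every sufficiently $C^6$-close nonlinear system.

### 7.2 Almost every bilinear system

Consider $\dot x=A_0x+b_0+d\,(A_1x+b_1)$ with $|d|\le1$. Here $N_7-1=126$. By Theorem 2(a), if $n\ge126$ and $(A_0,A_1,b_0,b_1)$ lies outside a proper algebraic subset, then the set reachable from the origin within any sufficiently short time defines the integers.

If $n\ge N_{k+1}-1$ with $k=\max(6,k_*)$, then short-time reachability of semialgebraic targets is undecidable for each rational system outside a proper algebraic subset.

## 8. Conclusion

In high dimension, finite determination does not give the invariance barrier a finite subanalytic description, and restricting to generic systems does not restore one. At tangency points of high order, the MRPI is modelled on a cone that encodes the integers from order six, and arbitrary computations at larger orders. These points persist under perturbation, and the same cone governs the short-time reachable sets of generic dynamics.

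We have not optimised the dimension 63 or estimated $k_j$ and $k_*$, and the dimensions that our proof requires for universality and hardness are enormous. The smallest dimension in which these phenomena occur stably remains to be found.

## Appendix A. Counter Machines

A counter machine has finitely many labels and counters with values in $\mathbb N$. Each instruction either increments a counter, or tests it for zero and decrements it if it is nonzero.

We use the following classical facts [18,19]. Every recursively enumerable $E\subset\mathbb N^j$ is the set of inputs on which some counter machine halts. A Turing machine using space $s$ is simulated with counters of size $2^{O(s)}$. If $E$ is decidable in linear space, the counters are thus bounded by a power of $2+|a|$ on input $a$. So is the length of a halting run, since it repeats no configuration.

Given polynomials $Q_1,\dots,Q_\nu$, call $\mu\in\mathbb N^\nu$ *attainable* if it is obtained from $0$ by steps $\mu\mapsto\mu+\mathbf e_i$, where step $i$ is permitted only when $Q_i(\mu)=0$.

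**Lemma A.1.** *For every recursively enumerable $E\subset\mathbb N^j$ there are polynomials $Q_1,\dots,Q_\nu$, an affine function $h$ and a matrix $A$, all with integer coefficients, such that*

$$E=\{A\mu:\mu\text{ attainable},\ h(\mu)=0\}.$$

*If $E$ is decidable in linear space, each $a\in E$ is obtained in at most $(2+|a|)^C$ steps.*

*Proof.* We convert a counter machine for $E$ into a nondeterministic program with counters in $\mathbb Z$, all initially zero. Each transition has a source label and a target label, adds a fixed vector to the counters, and may require one counter to be zero.

At the initial label $0$, loops increment each input counter together with a copy that is never changed afterwards. The program then runs the machine.

Only the nonzero branch of a test on a counter $K$ needs replacing. With an auxiliary counter $K'=0$, we proceed as follows:

1. decrement $K$;
2. repeat $(K,K')\mapsto(K-1,K'+1)$ any number of times, then require $K=0$;
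3. repeat the inverse operation any number of times, then require $K'=0$.

This block can be completed exactly when $K\ge1$ initially. It then decrements $K$ in $O(K)$ steps.

Number the transitions $1,\dots,\nu$, and let $\mu$ count their uses. The current label and all counters are integer linear functions of $\mu$. Let $Q_i$ be the square of the current label minus the source of transition $i$, plus the square of the tested counter if there is one. Let $h$ be the current label minus the halting label, and let $A\mu$ list the copies of the input. Permitted sequences of steps are then exactly the runs of the program, which proves both claims. ∎

## References

[1] W. Esterhuizen, T. Aschenbruck, S. Streif, On maximal robust positively invariant sets in constrained nonlinear systems, *Automatica* 119 (2020), 109044.

[2] J. A. De Doná, J. Lévine, On barriers in state and input constrained nonlinear systems, *SIAM J. Control Optim.* 51 (2013).

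[3] I. Kolmanovsky, E. G. Gilbert, Theory and computation of disturbance invariant sets for discrete-time linear systems, *Math. Probl. Eng.* 4 (1998).

[4] A. A. Davydov, *Qualitative Theory of Control Systems*, Amer. Math. Soc., 1994.

[5] A. A. Davydov, V. M. Zakalyukin, Controllability of non-linear systems: generic singularities and their stability, *Russian Math. Surveys* 67 (2012), 255–280.

[6] S. Łojasiewicz Jr., H. J. Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic, *SIAM J. Control Optim.* 23 (1985).

[7] I. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.

[8] M. I. Zelikin, L. V. Lokutsievskii, R. Hildebrand, Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side, *J. Math. Sci.* 221 (2017).

[9] A. Agrachev, J.-P. Gauthier, On the subanalyticity of Carnot–Carathéodory distances, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 18 (2001).

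[10] A. Kawamura, Lipschitz continuous ordinary differential equations are polynomial-space complete, *Comput. Complexity* 19 (2010).

[11] M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058, 2026.

[12] O. Bournez, One polynomial field for every Euler step and the flow: polynomial dynamics for P and PSPACE, arXiv:2610.40025, 2026.

[13] M. Dantam, A. Pouly, On the decidability of reachability in continuous time linear time-invariant systems, *Proc. HSCC*, 2021.

[14] H. Hatami, S. Norine, Undecidability of linear inequalities in graph homomorphism densities, *J. Amer. Math. Soc.* 24 (2011).

[15] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bull. Soc. Math. France* 109 (1981).

[16] R. Ree, Lie elements and an algebra associated with shuffles, *Ann. of Math.* 68 (1958).

[17] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

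[18] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[19] P. C. Fischer, A. R. Meyer, A. L. Rosenberg, Counter machines and counter languages, *Math. Systems Theory* 2 (1968).

[20] L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, *Proc. STOC*, 1973.
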